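Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF GLOBAL IDENTIFIABILITY FOR CONSTANT-WIDTH POLYNOMIAL NETWORKS

**Abstract.** A generic homogeneous polynomial network of constant hidden width $d\ge 2$ is known to be determined by its output up to neuron rescaling and permutation, if its activation degrees are at least two and it has at least $d$ inputs and $d$ outputs. We give an elementary proof, valid over every field of characteristic zero. One classical differential operator, applied to the output, returns a scalar multiple of the product of the $d$ linear forms of the first layer. The scalar is generically nonzero, so factoring recovers that layer, and induction recovers the rest. The argument gives an explicit genericity condition. When all activation degrees are odd and at least three, it needs only one output.

## 1. Introduction

A homogeneous polynomial neural network is an alternating composition of linear maps and coordinatewise powers [6]. Its hidden neurons can be reordered and rescaled without affecting the output, a symmetry known as multihomogeneity. The network is *globally identifiable* if the output determines the weights up to this symmetry.

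Finkel, Rodriguez, Wu, and Yahl proved generic global identifiability for activation degrees above a bound quadratic in the hidden widths [2, Theorem 18]. Massarenti and Mella proved it under the linear bounds $r_\ell\ge 2d_\ell-1$, for networks with all widths at least two [8, Theorem B]. Here $r_\ell$ and $d_\ell$ are the degree and width of the $\ell$th hidden layer. For nonincreasing widths at least two and degrees at least two, Usevich, Borsoi, Dérand, and Clausel showed that a generic fiber is a finite union of orbits [11, Corollary 16].

The closest work is [1], which proves the following theorem over algebraically closed fields of characteristic zero. Our purpose is to give a simpler proof. Throughout, $\Bbbk$ is any field of characteristic zero.

**Theorem 1.1 (Generic fiber; cf. [1, Theorem 1.1]).** *Consider networks over $\Bbbk$ with $L\ge2$ linear layers, widths $(n,d,\dots,d,m)$ with $n,m\ge d\ge2$, and activation degrees $r_1,\dots,r_{L-1}\ge2$. For all $W$ in a nonempty Zariski-open set $\mathcal U$ of parameters, the parameters with the same output as $W$ are exactly those in the multihomogeneity orbit of $W$.*

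The proof in [1] starts at the last layer. It shows that the $r$th powers of $d$ generic forms span a space with no further $r$th powers, up to scalars. This requires a projective incidence scheme, a tangent-space computation showing that one fiber is reduced, and semicontinuity of both the dimension and the length of fibers.

We start at the first layer and compute it by a formula. Let $f=(f_1,\dots,f_m)$ be a tuple of forms of degree $R\ge1$ in $x=(x_1,\dots,x_n)$, where $n,m\ge d$. Take $d$ independent copies $x^{(1)},\dots,x^{(d)}$ of $x$, and define

$$\Omega:=\det\left(\frac{\partial}{\partial x^{(i)}_j}\right)_{1\le i,j\le d},\qquad T(f):=\Big[\Omega^{R-1}\big(f_1(x^{(1)})\cdots f_d(x^{(d)})\big)\Big]_{x^{(1)}=\dots=x^{(d)}=x}. \tag{1}$$

Write $\sigma_r(y):=(y_1^r,\dots,y_d^r)$. For $A\in\Bbbk^{d\times n}$, let $A_0$ be the square matrix formed by the first $d$ columns of $A$.

**Theorem 1.2 (First-layer formula).** *Let $n,m\ge d\ge1$ and $r\ge2$, and let $g$ be an $m$-tuple of forms of degree $s\ge1$ in $d$ variables. There is a scalar $c$, possibly zero, such that for every $A\in\Bbbk^{d\times n}$,*

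$$T(g\circ\sigma_r\circ A)=c\,(\det A_0)^{rs-1}\,(Ax)_1\cdots(Ax)_d. \tag{2}$$

Every network in Theorem 1.1 has the form $g\circ\sigma_{r_1}\circ W_1$. When (2) is nonzero, its factors are the rows of $W_1$, up to order and scale. We then cancel the first layer and repeat. The whole proof uses only the chain rule, a count of exponents modulo $r$, and unique factorization.

The ingredients have classical sources. The operator $\Omega$ is Cayley's, and $T$ is a transvectant [9]. The exponent count is an elementary case of the fact that relative invariants of a reflection group are divisible by prescribed products of linear forms [10]. Kayal recovers a sum of powers of independent linear forms by factoring its Hessian determinant [5]. Lercier, Ritzenthaler, and Sijsling compute isomorphisms of binary forms by passing to covariants of small degree [7]. As in [1], we use identity weights to show that an open condition is nonempty. What we add is the observation that the transvectant of order $R-1$ reduces all layers after the first to a scalar. We do not know of an earlier use of it for deep networks.

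Section 2 fixes notation. Theorem 1.2 is proved in Section 3 and Theorem 1.1 in Section 4; neither proof depends on a cited result. Section 5 computes $\mathcal U$ in an example and treats fewer than $d$ outputs when the degrees are odd.

## 2. Polynomial networks and their tails

For the widths $(d_0,\dots,d_L)=(n,d,\dots,d,m)$, a parameter $W=(W_1,\dots,W_L)$ consists of matrices $W_\ell\in\Bbbk^{d_\ell\times d_{\ell-1}}$. Its $\ell$th *tail* is the polynomial map

$$p_W^{(\ell)}:=W_L\circ\sigma_{r_{L-1}}\circ W_{L-1}\circ\dots\circ\sigma_{r_\ell}\circ W_\ell .$$

This is an $m$-tuple of forms of degree $R_\ell:=r_\ell\cdots r_{L-1}$ in $d_{\ell-1}$ variables, with $p_W^{(L)}=W_L$ and $R_L=1$. The *output* is $p_W:=p_W^{(1)}$.

Choose a permutation matrix $P_\ell$ and an invertible diagonal matrix $D_\ell$ for each hidden layer. Multihomogeneity is the group action

$$W_\ell\longmapsto P_\ell D_\ell\,W_\ell\,D_{\ell-1}^{-r_{\ell-1}}P_{\ell-1}^T\qquad(1\le\ell\le L), \tag{3}$$

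where the factors $P$ and $D$ with index $0$ or $L$ are omitted. It preserves the output because $\sigma_r(PDy)=PD^r\sigma_r(y)$. We call two parameters *equivalent* if they lie in the same orbit.

## 3. The first-layer formula

The expression $T(f)$ is linear in each of $f_1,\dots,f_d$. Since $\Omega$ lowers total degree by $d$, it is a form of degree $dR-d(R-1)=d$. We need two more standard properties.

**Lemma 3.1 (Linear substitution).** *If $f$ is a tuple of at least $d$ forms of degree $R$ in $y_1,\dots,y_d$, and $A\in\Bbbk^{d\times n}$, then*

$$T(f\circ A)=(\det A_0)^{R-1}\,T(f)\circ A.$$

*Proof.* Put $y^{(i)}=Ax^{(i)}$. On polynomials in the $y^{(i)}$, the chain rule gives

$$\frac{\partial}{\partial x^{(i)}_j}=\sum_{k=1}^d A_{kj}\frac{\partial}{\partial y^{(i)}_k}.$$

The matrix defining $\Omega_x$ therefore acts as the matrix defining $\Omega_y$ multiplied on the right by $A_0$. All entries commute, so $\Omega_x$ acts as $(\det A_0)\,\Omega_y$. Apply this $R-1$ times and set every $x^{(i)}$ equal to $x$. □

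**Lemma 3.2 (Coordinate powers).** *For $R\ge1$, we have $T(x_1^R,\dots,x_d^R)=(R!)^d\,x_1\cdots x_d\neq0$.*

*Proof.* Let $u:=x_1^{(1)}\cdots x_d^{(d)}$. For $a\ge1$, every term of $\Omega$ other than the diagonal one kills $u^a$, so $\Omega u^a=a^du^{a-1}$. Hence $\Omega^{R-1}u^R=(R!)^du$. □

*Proof of Theorem 1.2.* Put $f:=g\circ\sigma_r$ and $R:=rs$. By Lemma 3.1, it suffices to show that $T(f)=c\,y_1\cdots y_d$ for some scalar $c$.

Fix $j$. In each monomial of $f_1(y^{(1)})\cdots f_d(y^{(d)})$, the total degree in $y_j^{(1)},\dots,y_j^{(d)}$ is a multiple of $r$. Each term of the determinant $\Omega$ contains exactly one derivative in these variables, so it either kills a monomial or lowers this degree by one. In every monomial of $T(f)$, the exponent of $y_j$ is therefore congruent to

$$-(R-1)\equiv1\pmod r .$$

Since $r\ge2$, this exponent is not zero. Thus $y_1\cdots y_d$ divides $T(f)$. As $T(f)$ is a form of degree $d$, the quotient is a scalar. □

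## 4. The generic fiber

We remove the layers in order, beginning at the input.

*Proof of Theorem 1.1.* Define

$$\mathcal U:=\big\{W:\ T(p_W^{(\ell)})\ne0\ \text{ for }1\le\ell\le L-1\big\}. \tag{4}$$

The coefficients of each $T(p_W^{(\ell)})$ are polynomials in $W$, so $\mathcal U$ is open. If every $W_\ell$ is $I_d$, padded with zeros as needed, then the first $d$ entries of $p_W^{(\ell)}$ are $x_1^{R_\ell},\dots,x_d^{R_\ell}$. By Lemma 3.2, this parameter lies in $\mathcal U$.

Let $W\in\mathcal U$, and let $V$ be any parameter with $p_V=p_W$. We show by induction on $L$ that $V$ is equivalent to $W$. We may begin at $L=1$, where the output is the weight matrix itself.

Let $L\ge2$ and $r:=r_1$. Theorem 1.2, applied to both networks, gives scalars $a,b$ with

$$a\prod_{i=1}^d(W_1x)_i=T(p_W)=T(p_V)=b\prod_{i=1}^d(V_1x)_i .$$

This polynomial is nonzero. By unique factorization, $V_1=PDW_1$ for a permutation matrix $P$ and an invertible diagonal matrix $D$. Replacing $V$ by the equivalent parameter $(W_1,V_2PD^r,V_3,\dots,V_L)$, we may assume that $V_1=W_1$. Then

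$$p_V^{(2)}\circ\sigma_r\circ W_1=p_W^{(2)}\circ\sigma_r\circ W_1 .$$

Since $T(p_W)\neq0$, the minor of $W_1$ appearing in (2) is nonzero. Hence $W_1$ has a right inverse and can be cancelled. We can also cancel $\sigma_r$, because substituting $r$th powers sends distinct monomials to distinct monomials. Thus $p_V^{(2)}=p_W^{(2)}$.

The shorter parameter $(W_2,\dots,W_L)$ satisfies its own condition (4). By induction it is equivalent to $(V_2,\dots,V_L)$. This equivalence involves only the hidden layers $2,\dots,L-1$, so it leaves the common first matrix unchanged. Therefore $V$ is equivalent to $W$. Conversely, equivalent parameters have the same output, as noted in Section 2. □

The case $n=m=d$ is the equi-width statement [1, Corollary 4.1]. The dimension formula follows in the same way as in that paper.

**Corollary 4.1 (Dimension; [1, Corollary 4.2]).** *In the setting of Theorem 1.1, let $\Bbbk$ be algebraically closed. The Zariski closure of the set of outputs has dimension $nd+(L-2)d^2+md-(L-1)d$.*

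*Proof.* For $W\in\mathcal U$, formula (2) applied to each tail shows that $W_1,\dots,W_{L-1}$ have rank $d$. A transformation (3) fixing $W$ must then have $P_\ell D_\ell=I_d$ for $\ell=1,\dots,L-1$ in turn. So the fiber through $W$ is a free orbit of a group of dimension $(L-1)d$. By the fiber-dimension theorem, we subtract this from the number of weights. □

## 5. Exceptional fibers and limitations

Condition (4) can be checked by differentiation. In the smallest deep architecture, it detects exactly which invertible weights are identifiable.

**Example 5.1 (Two quadratic layers).** Let $\Bbbk$ be algebraically closed, take widths $(2,2,2,2)$ and $r_1=r_2=2$, and write

$$W_2=\begin{bmatrix}\alpha&\beta\\ \gamma&\delta\end{bmatrix},\qquad H:=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad C:=\begin{bmatrix}1&0\\1&-1\end{bmatrix}.$$

For binary quartics $u,v$, with subscripts denoting partial derivatives,

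$$T(u,v)=u_{111}v_{222}-3u_{112}v_{122}+3u_{122}v_{112}-u_{222}v_{111}.$$

This is alternating in $u$ and $v$. Evaluating it at $u=(\alpha y_1^2+\beta y_2^2)^2$ and $v=(\gamma y_1^2+\delta y_2^2)^2$ and using Lemma 3.1, we obtain

$$T(p_W)=576\,(\det W_3)(\det W_1)^3(\alpha^2\delta^2-\beta^2\gamma^2)\,(W_1x)_1(W_1x)_2 .$$

For the second tail, $T$ is the Jacobian determinant $4(\det W_3)(\det W_2)(W_2y)_1(W_2y)_2$. Thus $\mathcal U$ consists of the triples of invertible matrices with $\alpha\delta+\beta\gamma\ne0$.

Suppose instead that the matrices are invertible and $\alpha\delta+\beta\gamma=0$. Then all entries of $W_2$ are nonzero, and $W_2=\operatorname{diag}(\alpha,\gamma)\,H\operatorname{diag}(1,\beta/\alpha)$. Hence $W$ is equivalent to some $(A,H,B)$ with $A$ invertible. The identity

$$(y_1^2-y_2^2)^2=(y_1^2+y_2^2)^2-(2y_1y_2)^2$$

shows that $(HA,\tfrac12H,BC)$ has the same output. The two parameters are inequivalent, since $H$ is not of the form $PD$. For $A=B=I_2$, this collision is due to Usevich et al. [11, Example 41]. Graziani shows over $\mathbb C$ that its fiber has exactly three orbits [3, Section 3].

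The hypothesis $m\ge d$ served only to supply $d$ forms on which $T$ does not vanish. For odd degrees, one form can be used $d$ times.

**Proposition 5.2 (Odd degrees).** *If $r_1,\dots,r_{L-1}$ are all odd and at least three, the conclusion of Theorem 1.1 holds for all $n\ge d\ge2$ and $m\ge1$.*

*Proof.* In Section 4, replace $T(f)$ by $T(f_1,\dots,f_1)$, with $d$ copies of the first entry. Theorem 1.2 applies to this repeated tuple, so the induction is unchanged. It remains to see that the new set $\mathcal U$ is nonempty.

Take $W_1,\dots,W_{L-1}$ to be padded identities, and let every entry of $W_L$ be one. For $\ell\le L-1$, the first entry of the $\ell$th tail is $F=x_1^R+\dots+x_d^R$, where $R=R_\ell\ge3$ is odd. Expand $T(F,\dots,F)$ by multilinearity. The term $T(x_{\pi(1)}^R,\dots,x_{\pi(d)}^R)$ vanishes unless $\pi$ is a permutation, because every term of $\Omega$ differentiates in a copy of each of $x_1,\dots,x_d$. For a permutation $\pi$, the computation in Lemma 3.2 gives $(\operatorname{sgn}\pi)^{R-1}(R!)^dx_1\cdots x_d$. Since $R-1$ is even,

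$$T(F,\dots,F)=d!\,(R!)^d\,x_1\cdots x_d\ne0 .\qquad\square$$

For general architectures, we claim only that (4) is sufficient for identifiability. We also neither use nor reprove the power-span rigidity theorem [1, Theorem 1.2], which concerns arbitrary generic forms.

## 6. Conclusion

For constant hidden width $d\ge2$, at least $d$ inputs and outputs, and degrees at least two, generic global identifiability in characteristic zero follows from one divisibility. The transvectant of the output has degree $d$ and is divisible by the product of the $d$ first-layer forms, so it has no room for any other factor. The layers are then recovered starting from the input, an order also used by Fefferman [4] for hyperbolic-tangent networks.

Formula (2) places no condition on the map $g$, so it remains true when the later hidden widths vary. If one of them is smaller than $d$, however, identity weights no longer show that the scalar $c$ is nonzero. Deciding when $c$ is generically nonzero is the remaining step in applying this method to networks with decreasing hidden widths.
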